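\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\C}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\PrC}{\operatorname{Pr}_{\mathcal{C}}}

\title{An elementary proof of duality for linear parabolic\\
optimal control problems with box constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
The subject of this paper is a parabolic tracking problem with pointwise
bounds on the control. H.~Wang showed that its Fenchel dual is differentiable
and uniquely solvable, characterized the dual solution by an optimality
system, and recovered the primal solution from it. We derive all of these
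statements from one inequality, obtained by completing squares. No duality
theorem, subdifferential calculus or weak compactness is used, and
solvability of the primal problem is a consequence. We also simplify the proof
of Wang's eigenvalue bound for the preconditioned Newton equation. There the
Cauchy--Schwarz inequality replaces a Jordan decomposition, and it gives an
explicit constant for all regularization parameters and all active sets.

\section{Introduction}
The problem studied here is
\begin{equation}\label{primal}
\min_{u\in\C}\ F(u):=\frac12\iint_Q|y-y_d|^2\,dx\,dt
+\frac\gamma2\iint_{\cO}|u|^2\,dx\,dt,
\end{equation}
where the state $y$ solves
\begin{equation}\label{state}
\left\{\begin{aligned}
&\frac{\partial y}{\partial t}-\nu\Delta y+a_0y=u\chi_{\cO}&&\text{in }Q,\\
&y=0&&\text{on }\Gamma\times(0,T),\\
&y(0)=y_0&&\text{in }\Omega,
\end{aligned}\right.
\end{equation}
and the controls range over
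\begin{equation}\label{box}
\C=\{u\in L^2(\cO)\mid a\le u\le b\ \text{a.e. in }\cO\}.
\end{equation}
The domain $\Omega\subset\mathbb R^n$ has boundary $\Gamma$, the control acts
on an open set $O\subset\Omega$, and we write $Q=\Omega\times(0,T)$ and
$\cO=O\times(0,T)$. The data are constants $T,\gamma,\nu>0$ and $a\le0\le b$,
and functions $y_d\in L^2(Q)$, $y_0\in L^2(\Omega)$ and
$0\le a_0\in L^\infty(Q)$.

Wang \cite{Wang} solves (\ref{primal})--(\ref{box}) through its Fenchel dual,
in which the bounds no longer appear as constraints. The main result of that
paper says that the dual objective is differentiable, that it has exactly one
minimizer, that an optimality system of two parabolic equations characterizes
this minimizer, and that the primal solution is an explicit function of it
\cite[Theorems 2.2--2.4 and (2.15)]{Wang}. The proof uses weak compactness and
weak lower semicontinuity for existence, a formal perturbation analysis for the
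gradient, and the Fenchel duality theorem for the return to the primal problem.
Existence of a primal solution is quoted from \cite{Lions}. Recently, Li,
Onwunta and Wang \cite{LOW} treated elliptic problems with random coefficients,
again by the Fenchel--Rockafellar theorem.

The shortest treatment that we know is due to Wachsmuth
\cite[Section 2]{Wachsmuth}, who allows a general convex control cost in a
Hilbert space. It avoids the duality theorem, but it calls on four other
results of convex analysis: existence of minimizers of coercive convex
functionals, the sum rule for subdifferentials, the subdifferential
characterization of proximal maps, and differentiability of the Moreau
envelope.

The proof below needs none of these. Once the control-to-state operator and its
adjoint are defined, it uses only the completeness of $L^2$ and two pointwise
properties of truncation to $[a,b]$. Its individual devices are classical. The
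basic inequality is the Fenchel--Young inequality with an explicit remainder,
as in gap identities of Prager--Synge type (see \cite{BK}). Squeezing a
remainder between two subgradient inequalities is the usual way to
differentiate a Moreau envelope (see \cite[Section 12.4]{BC}). The midpoint
argument is the one behind the Hilbert projection theorem. The simplification
is that a single inequality supplies every step, so that no general theory has
to be developed or quoted.

The other theorem proved in \cite{Wang}, Theorem 4.1, bounds the spectrum of a
preconditioned Schur complement. The lower bound $\frac12$ and its proof by a
Rayleigh quotient go back to Pearson, Stoll and Wathen \cite{PW,PSW}. The form
$\zeta^2+(1+\zeta)^2$ of the upper bound is due to Porcelli, Simoncini and Tani
\cite{PST}; see also Porcelli, Simoncini and Stoll \cite{PSS}. The laborious
part is to keep $\zeta$ bounded as $\gamma\to0^+$. This is done with an
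eigendecomposition in \cite{PSS} and with a Jordan form in \cite{Wang}. We
replace that part by a one-line energy estimate.

Section 2 contains the proof of the main result, and Section 3 that of the
spectral bound. Section 4 concludes. The Appendix shows that a misprint in the
statement of \cite[Theorem 4.1]{Wang} has to be corrected.

\medskip\noindent\textbf{Remark.} As in \cite{Wang}, we take $y_0=0$. This
loses nothing, since the solution of (\ref{state}) with $u=0$ can be subtracted
from both $y$ and $y_d$.

\section{The dual problem}
We first fix the notation and prove the basic inequality. Differentiability,
existence and the optimality conditions then follow in turn.
Theorems \ref{th:diff}--\ref{th:opt} together form the main result.

\subsection{Preliminaries}
In this section $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(Q)$
or $L^2(\cO)$, according to their arguments. Parabolic equations are understood
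weakly, in the space
\[
W=\{v\in L^2(0,T;H^1_0(\Omega))\mid \partial_tv\in L^2(0,T;H^{-1}(\Omega))\}
\subset C([0,T];L^2(\Omega)).
\]
To formulate the two problems we need the following standard facts
\cite[Chapter III]{Lions}, \cite[Chapter 3]{Troeltzsch}. For $f\in L^2(Q)$ and
$v_0\in L^2(\Omega)$, the equation $\partial_tv-\nu\Delta v+a_0v=f$ with
$v(0)=v_0$ has a unique solution $v\in W$, which depends linearly and
continuously on $(f,v_0)$. Moreover, for $v,w\in W$,
\begin{equation}\label{parts}
\int_0^T\big(\langle\partial_tv,w\rangle_{H^{-1},H^1_0}
+\langle\partial_tw,v\rangle_{H^{-1},H^1_0}\big)\,dt
=\int_\Omega\big(v(T)w(T)-v(0)w(0)\big)\,dx .
\end{equation}

Thus (\ref{state}) defines a bounded linear operator $S:L^2(\cO)\to L^2(Q)$ by
$Su=y$. By time reversal, each $q\in L^2(Q)$ determines a unique $p\in W$ with
\begin{equation}\label{back}
\left\{\begin{aligned}
&\frac{\partial p}{\partial t}+\nu\Delta p-a_0p=-q&&\text{in }Q,\\
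&p=0&&\text{on }\Gamma\times(0,T),\\
&p(T)=0&&\text{in }\Omega.
\end{aligned}\right.
\end{equation}
Test (\ref{state}) with $p$ and (\ref{back}) with $y$, and add. The spatial
terms cancel, and (\ref{parts}) leaves
$0=\langle u,p|_{\cO}\rangle-\langle q,Su\rangle$. Hence $S^*q=p|_{\cO}$.

Let $\PrC(v)=\min\{b,\max\{a,v\}\}$ for $v\in L^2(\cO)$. Then $\PrC(v)$ is the
unique point of $\C$ nearest to $v$, and $\|\PrC(v)-\PrC(w)\|\le\|v-w\|$. Both
properties hold pointwise and follow by integration.

\subsection{The dual objective and its gradient}
For $q\in L^2(Q)$ put
\[
u_q=\PrC\Big(\frac{S^*q}{\gamma}\Big),\qquad g(q)=q+Su_q-y_d .
\]
The map $g$ is Lipschitz continuous with constant $L=1+\|S\|^2/\gamma$. In this
notation the dual problem \cite[(2.10)--(2.11)]{Wang} reads
\begin{equation}\label{dual}
\min_{q\in L^2(Q)}\ J(q):=\langle S^*q,u_q\rangle-\frac\gamma2\|u_q\|^2
-\langle q,y_d\rangle+\frac12\|q\|^2,
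\end{equation}
while $F(u)=\frac12\|Su-y_d\|^2+\frac\gamma2\|u\|^2$.

\begin{lemma}\label{le:gap}
For all $q\in L^2(Q)$ and $u\in\C$,
\begin{equation}\label{gap}
J(q)+F(u)\ \ge\ \frac12\|q+Su-y_d\|^2,
\end{equation}
with equality if and only if $u=u_q$.
\end{lemma}

\begin{proof}
Let $v=S^*q/\gamma$. Expanding the square on the right, we find that the left
side minus the right side equals
\[
\gamma\langle v,u_q\rangle-\frac\gamma2\|u_q\|^2
+\frac\gamma2\|u\|^2-\gamma\langle v,u\rangle
=\frac\gamma2\big(\|u-v\|^2-\|u_q-v\|^2\big).
\]
The claim follows because $u_q$ is the unique point of $\C$ nearest to $v$.
\end{proof}

\begin{theorem}\label{th:diff}
The functional $J$ is Fr\'echet differentiable with $DJ=g$, and for all
$q,r\in L^2(Q)$,
\begin{equation}\label{support}
J(r)-J(q)\ \ge\ \langle g(q),r-q\rangle+\frac12\|r-q\|^2 .
\end{equation}
\end{theorem}

\begin{proof}
Lemma \ref{le:gap}, applied to $r$ and to $q$ with the same control $u_q$,
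gives
\[
J(r)+F(u_q)\ge\frac12\|g(q)+(r-q)\|^2,\qquad J(q)+F(u_q)=\frac12\|g(q)\|^2 .
\]
Subtraction yields (\ref{support}). Using (\ref{support}) as it stands, and
then with $q$ and $r$ exchanged, we obtain
\[
0\le J(r)-J(q)-\langle g(q),r-q\rangle
\le\langle g(r)-g(q),r-q\rangle\le L\|r-q\|^2 .\qedhere
\]
\end{proof}

\noindent\textbf{Remark.} In \cite[Theorem 2.2]{Wang}, differentiability is
stated in $p$ and $q$ separately. The last two terms of (\ref{dual}) form a
quadratic in $q$. For the first two, note that the proof above used only that
$S$ is bounded and linear. Taking for $S$ the identity of $L^2(\cO)$, and
$y_d=0$, shows that their sum is differentiable in $p|_{\cO}$ with gradient
$\PrC(p|_{\cO}/\gamma)$.

\subsection{Existence and uniqueness of the dual solution}
\begin{theorem}\label{th:exist}
Problem (\ref{dual}) has exactly one solution $\bar q\in L^2(Q)$.
\end{theorem}

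\begin{proof}
By (\ref{gap}), $\inf J\ge-F(0)>-\infty$. Apply (\ref{support}) with base point
$\frac{q+r}2$, once to $q$ and once to $r$, and add. The linear terms cancel,
so
\[
\frac14\|q-r\|^2\le J(q)+J(r)-2J\Big(\frac{q+r}2\Big)\le J(q)+J(r)-2\inf J .
\]
Hence any two minimizers coincide, and a minimizing sequence is a Cauchy
sequence. Its limit is a minimizer, since $J$ is continuous by
Theorem \ref{th:diff}.
\end{proof}

\subsection{First-order optimality conditions and the primal solution}
\begin{theorem}\label{th:opt}
A function $\bar q\in L^2(Q)$ solves (\ref{dual}) if and only if
\begin{equation}\label{optimality}
DJ(\bar q)=\bar z-y_d+\bar q=0,
\end{equation}
where $\bar p$ solves (\ref{back}) with $q=\bar q$, and $\bar z$ solves
(\ref{state}) with $u=\PrC(\bar p|_{\cO}/\gamma)$. The primal problem
(\ref{primal})--(\ref{box}) has exactly one solution. It is given in terms of
the dual solution by
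\begin{equation}\label{recovery}
\bar u=\PrC\Big(\frac{\bar p|_{\cO}}{\gamma}\Big),\qquad \bar y=y_d-\bar q,
\end{equation}
and there is no duality gap: $F(\bar u)=-J(\bar q)$.
\end{theorem}

\begin{proof}
Since $\bar z=Su_{\bar q}$, condition (\ref{optimality}) says that
$g(\bar q)=0$. It is necessary because $g=DJ$, and sufficient by
(\ref{support}).

Now let $\bar q$ be the solution from Theorem \ref{th:exist}, and let
$\bar u=u_{\bar q}$. Lemma \ref{le:gap} gives
\[
J(\bar q)+F(\bar u)=\frac12\|g(\bar q)\|^2=0,\qquad
J(\bar q)+F(u)>0\quad\text{for all }u\in\C\setminus\{\bar u\}.
\]
So $\bar u$ is the unique minimizer of $F$ on $\C$, with value $-J(\bar q)$.
Its state is $S\bar u=\bar z=y_d-\bar q$.
\end{proof}

\noindent\textbf{Remark.} The saddle point property can be read off as well.
The Lagrangian is
\[
\mathcal L(u,q)=\frac\gamma2\|u\|^2-\langle q,Su-y_d\rangle-\frac12\|q\|^2
=F(u)-\frac12\|q+Su-y_d\|^2 .
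\]
Thus $\mathcal L(\bar u,q)\le F(\bar u)=\mathcal L(\bar u,\bar q)
=-J(\bar q)\le\mathcal L(u,\bar q)$ for all $u\in\C$ and $q\in L^2(Q)$, where
the last step is (\ref{gap}).

\section{Preconditioning the Newton equation}
This section is independent of the previous one. We recall the matrices of
\cite[Section 4]{Wang} and then bound the preconditioned spectrum. From now on
$\|\cdot\|$ is the Euclidean norm or the induced matrix norm.

\subsection{The discrete matrices}
Let $N\ge2$ and $\Delta t=T/N$. The lumped mass matrices $M$ of $\Omega$ and
$M_1$ of $O$ are diagonal, with positive and nonnegative diagonal entries
respectively. The stiffness matrix $K$ is symmetric positive semidefinite. As
in the discretization of \cite{Wang}, $a_0\ge0$ enters as a scalar. Let $E$ be
the matrix of order $N-1$ with ones on the first subdiagonal and zeros
elsewhere. The backward Euler scheme leads to
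\[
\M=I\otimes M,\qquad \M_1=I\otimes M_1,\qquad
\K=(I-E)\otimes\frac{M}{\Delta t}+I\otimes(\nu K+a_0M).
\]
The active set of the $k$-th Newton step is encoded in a diagonal matrix
$\Pi_k$ with entries in $\{0,1\}$. The Schur complement and its preconditioner
are
\[
C_k=\K\M^{-1}\K^\top+\frac{\M_1\Pi_k}{\gamma},\qquad
\mathbb C_k=\Big(\K+\frac{\M^{\frac12}\M_1^{\frac12}\Pi_k}{\sqrt\gamma}\Big)
\M^{-1}\Big(\K+\frac{\M^{\frac12}\M_1^{\frac12}\Pi_k}{\sqrt\gamma}\Big)^{\!\top}.
\]
Set
\[
A=\M^{-\frac12}\K^\top\M^{-\frac12},\qquad
D=\frac{\M^{-\frac12}\M_1^{\frac12}\Pi_k}{\sqrt\gamma}.
\]
All dependence on $\gamma$, $\Pi_k$ and $O$ is contained in the nonnegative
diagonal matrix $D$. Diagonal matrices commute, so for $x=\M^{\frac12}w$ we have
\begin{equation}\label{forms}
w^\top C_kw=\|Ax\|^2+\|Dx\|^2,\qquad w^\top\mathbb C_kw=\|Ax+Dx\|^2 .
\end{equation}

\subsection{The spectral bound}
\begin{lemma}\label{le:energy}
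The number $\mu=\min_{\|x\|=1}x^\top Ax$ is positive. The matrices $A$ and
$A+D$ are invertible, and $\|(A+D)^{-1}\|\le1/\mu$.
\end{lemma}

\begin{proof}
Split $x\ne0$ into its time levels $x_1,\dots,x_{N-1}$ and put $x_0=x_N=0$.
Since $\nu K+a_0M$ is positive semidefinite,
\[
x^\top Ax\ge\frac1{\Delta t}\sum_{i=1}^{N-1}x_i^\top(x_i-x_{i+1})
=\frac1{2\Delta t}\sum_{i=0}^{N-1}\|x_{i+1}-x_i\|^2>0 .
\]
Hence $\mu>0$ and $A$ is invertible. The rest follows from
\[
\mu\|x\|^2\le x^\top Ax\le x^\top(A+D)x\le\|x\|\,\|(A+D)x\| .\qedhere
\]
\end{proof}

\begin{theorem}\label{th:spec}
For every $\gamma>0$ and every $\Pi_k$, each eigenvalue $\lambda$ of
$\mathbb C_k^{-1}C_k$ satisfies
\[
\frac12\le\lambda\le\zeta^2+(1+\zeta)^2,\qquad\text{where}\quad
\zeta=\sqrt\gamma\,\Big\|\Big(\sqrt\gamma I
+\M^{\frac12}\K^{-1}\M_1^{\frac12}\Pi_k\Big)^{-1}\Big\| .
\]
Moreover $\zeta\le\|A\|/\mu$, so $\lambda$ is bounded independently of
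$\gamma$, $\Pi_k$ and $O$.
\end{theorem}

\begin{proof}
The transpose of $I+\gamma^{-\frac12}\M^{\frac12}\K^{-1}\M_1^{\frac12}\Pi_k$ is
$I+DA^{-1}=(A+D)A^{-1}$. By Lemma \ref{le:energy}, $\zeta$ is therefore well
defined and
\[
\zeta=\|A(A+D)^{-1}\|\le\|A\|/\mu .
\]
By (\ref{forms}) and the same lemma, the symmetric matrices $C_k$ and
$\mathbb C_k$ are positive definite. So $\lambda$ is real and has a real
eigenvector $w$ with $w^\top\mathbb C_kw=1$. For $x=\M^{\frac12}w$ this means
\[
\|Ax+Dx\|=1,\qquad\lambda=\|Ax\|^2+\|Dx\|^2 .
\]
The lower bound follows from $1\le(\|Ax\|+\|Dx\|)^2\le2\lambda$. The upper
bound follows from $\|Ax\|\le\zeta\|(A+D)x\|=\zeta$ and
$\|Dx\|\le1+\|Ax\|\le1+\zeta$.
\end{proof}

\noindent\textbf{Remark.} The number $\zeta$ above is the one defined in the
proof of \cite[Theorem 4.1]{Wang}. The statement printed there has
$\M^{\frac12}\Pi_k$ in place of $\M_1^{\frac12}\Pi_k$. The two agree when
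$O=\Omega$; otherwise the printed version can fail, as the Appendix shows. The
constant $\|A\|/\mu$ depends on the discretization. Mesh independence is
claimed neither here nor in that theorem.

\section{Conclusions}
The duality theory of problem (\ref{primal})--(\ref{box}) follows from
inequality (\ref{gap}) and its case of equality. Fixing the control and varying
the dual variable gives the gradient, the unique dual solution and the
optimality conditions. Fixing the dual solution and varying the control gives
the unique primal solution and the absence of a gap. The argument applies to
any bounded linear operator $S$, and so also to elliptic or hyperbolic state
equations. For the preconditioner, uniformity in $\gamma$ holds because adding
a nonnegative diagonal matrix to $A$ cannot decrease its coercivity constant.

\section*{Appendix}
We show that Theorem \ref{th:spec} is false in general if $\zeta$ is replaced
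by the misprinted quantity
\[
\zeta_0=\sqrt\gamma\,\big\|(\sqrt\gamma I
+\M^{\frac12}\K^{-1}\M^{\frac12}\Pi_k)^{-1}\big\| .
\]
Take $\Pi_k=I$, which occurs when the Newton iteration of \cite{Wang} starts
from zero. Then $\zeta_0=\sqrt\gamma\,\|(\sqrt\gamma I+A^{-\top})^{-1}\|\to0$
as $\gamma\to0^+$, so $\zeta_0^2+(1+\zeta_0)^2\to1$.

Let $\Omega=(0,1)^2$ and $O=(0,\frac14)^2$, as in \cite[Example 2]{Wang}, with
linear elements on the uniform mesh of right triangles of width
$h=\frac1{16}$. Write $D=\gamma^{-\frac12}\operatorname{diag}(d_\ell)$, where
the $d_\ell$ do not depend on $\gamma$. Let $i$ and $j$ be the indices of the
nodes $(\frac14,\frac18)$ and $(\frac14+h,\frac18)$ on the first time level.
Then $d_i>0$ and $d_j=0$. The stiffness entry of these two nodes is $-1$, so
$\alpha:=A_{ij}\ne0$.

For $x=e_j-\sqrt\gamma\,(\alpha/d_i)e_i$ we have $Dx=-\alpha e_i$, and
$Ax\to Ae_j$ as $\gamma\to0^+$. By (\ref{forms}),
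\[
\lambda_{\max}(\mathbb C_k^{-1}C_k)\ge\frac{\|Ax\|^2+\|Dx\|^2}{\|Ax+Dx\|^2}
\ \longrightarrow\ \frac{\|Ae_j\|^2+\alpha^2}{\|Ae_j\|^2-\alpha^2}>1,
\]
where the last denominator is at least $A_{jj}^2>0$. Hence
$\lambda_{\max}>\zeta_0^2+(1+\zeta_0)^2$ for all sufficiently small $\gamma$.

\end{document}
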